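# On the Leakage of Unparsed Real-Time Secure Source Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much a real-time encrypted bitstream reveals about a memoryless source when the encoder does not know when it will be intercepted. We assume that the Huffman length $L$ of the source is below the Huffman length $L_0$ of the uniform distribution on its alphabet. First, the eavesdropper sees the unparsed stream after $n$ symbols. For regularly growing redundancy budgets $b(n)\gg\sqrt n$ that keep the rate below $L_0$, the optimal leakage on the whole sequence is of order $n^2/b(n)^4$. One code attains this order at all large $n$, and no code improves on it on a set of times of density one. When the Huffman codeword lengths are unique, with variance $\sigma^2$, we also find a sharp constant. Among codes of rate at most $L+\delta$ with vanishing leakage, the least asymptotic product of leakage and stream-length variance is $(1+o(1))\sigma^4/(8\delta^2)$ as $\delta\to0$. Second, the eavesdropper learns each codeword boundary with probability $p$. For small $\delta$ and $p\le\delta^2$, the optimal leakage per symbol is of order $p^2/\delta^2$.

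## I. Introduction

Alice describes a memoryless source to Bob, losslessly and without delay, with the help of a shared key. Eve obtains the bitstream, and we ask how little she can be made to learn from it. In our first scenario, Eve acquires the stream once, at a time unknown to Alice, and has no information on the codeword boundaries. In the second, she also learns a random fraction of the boundaries.

Kaspi and Merhav [1], [2] brought real-time constraints into Shannon's cipher system [3]. They observed that the lengths of encrypted codewords leak information when Eve can parse the stream. When she cannot, they showed that a Huffman code followed by a one-time pad asymptotically hides each individual symbol. The coding rate and the key rate then both equal the Huffman length $L$. That scheme does not hide the sequence, since the total length after $n$ symbols carries about $\frac12\ln n$ nats on it.

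Hiding a length by random padding was analyzed by Tezcan and Vaudenay [4] and by Degabriele [5]. Blocki, Lee and Yepes Garcia [6] treated compressed files under differential privacy. Oohama and Santoso [7] obtained exponentially small leakage with variable-length block codes. In these works the encoder knows where the message ends. Ho, Chan, Grant and Uduwerelle [8] studied key consumption versus ciphertext length under perfect secrecy. To our knowledge, the best leakage of a stream that may be cut at any time has not been determined.

To see the difficulty, allow Alice $n^\alpha$ bits beyond $nL$, where $\frac12<\alpha<1$. If she knows $n$, she pads the stream to a fixed length, and the leakage is exponentially small in $n^{2\alpha-1}$. If she does not, she can add padding that is independent of the source, but we will see that this leaks at least of order $n^{1-2\alpha}$. We show that the optimal order is the square of this, $n^{2-4\alpha}$.

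This determines how far the unparsed result of [1] can be strengthened. Its rates suffice to hide the entire sequence, but only with a redundancy that grows faster than $\sqrt n$. Moreover, no rate below the Huffman length $L_0$ of the uniform distribution allows a leakage of $o(n^{-2})$. Our results assume $L<L_0$, since otherwise perfect secrecy costs no rate. The converses hold for any key rate and do not need the Markov conditions imposed in [1], [2].

Our codes combine random padding with a virtual version of the buffer that matches a variable-length code to a fixed-rate channel [9]. The buffer delays nothing and only decides when to pad. Its reflection rule is also the classical solution of the monotone follower problem [10].

Sections II and III treat the two scenarios in turn.

## II. Real-Time Secrecy without Parsing Information

We first fix the notation. The source $X_1,X_2,\ldots$ is i.i.d. with a distribution $P$ of full support on an alphabet $\mathcal X$ of size $m\ge2$. We write $X_i^j=(X_i,\ldots,X_j)$ and $X^j=X_1^j$. Lengths and rates are in bits, information is in nats, and $\|T\|_k=(E|T|^k)^{1/k}$.

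For a distribution $P'$ on $\mathcal X$, let $L(P')$ be the minimum of $\sum_xP'(x)\ell(x)$ over integer length functions $\ell$ that satisfy Kraft's inequality. As a minimum of linear functions, $L(\cdot)$ is concave. With $U$ the uniform distribution, put
$$L=L(P),\qquad L_0=L(U),\qquad \Delta=L_0-L .$$

The model is that of [1]. Alice and Bob share a sequence of fair key bits, and Alice also has private randomness. Let $\omega$ denote both; it is independent of the source. At stage $t$, Alice sends a binary string $Z_t=f_t(\omega,X^t)$. Bob must find the end of $Z_t$ and recover $X_t$ without seeing later bits. Consequently, for fixed $(\omega,x^{t-1})$, the $m$ possible values of $Z_t$ form a prefix code. The converses use nothing else about the code.

Let $B_n$ be the concatenation of $Z_1,\ldots,Z_n$, and let $l(B_n)$ be its length. The rate is $R=\limsup_n El(B_n)/n$. The key rate $R_K$ is defined in the same way from the number of key bits read. Put
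$$Y_n=l(B_n)-nL,\qquad r_n=EY_n,\qquad I_n=I(X^n;B_n).$$
We call $r_n$ the *redundancy* and $I_n$ the *leakage*. By the prefix property, $r_n$ is nondecreasing, and $r_0=0$.

Perfect secrecy is possible at rate $L_0$. Alice adds a uniform key symbol to $X_t$ modulo $m$ and encodes the sum with a Huffman code for $U$. (The codeword length is then random, so the rate can be below the $\lceil\log_2m\rceil$ bits of a fixed-length block.) Thus $\Delta\ge0$, and **we assume throughout that $\Delta>0$**. For example, $P=(\frac12,\frac14,\frac14)$ has $\Delta=\frac16$.

### A. Leakage versus Redundancy

Call a positive sequence $b(n)$ a *budget* if $b(n)/\sqrt n$ is nondecreasing and unbounded, and $b(n)/n$ is nonincreasing with limit smaller than $\Delta$.

**Theorem 1.** *Let $b$ be a budget.*

*(a) There is a code with $R_K=L$, $r_n\le b(n)$ for all large $n$, and $I_n=O(n^2/b(n)^4)$.*

*(b) There is $c=c(P,b)>0$ such that every code with $r_n\le b(n)$ for all large $n$ has $I_n\ge c\,n^2/b(n)^4$ on a set of $n$ of positive lower density.*

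*(c) Every code with $I_n\to0$ has $r_n/\sqrt n\to\infty$.*

Take $b(n)=n^\alpha$ with $\frac34<\alpha<1$. The code in (a) has $R=R_K=L$ and $\sum_nI_n<\infty$. By Pinsker's inequality, the variational distance between Eve's posterior on $X^n$ and the prior tends to zero almost surely. The direct part of [1, Theorem 2] therefore holds with the whole sequence in place of a single symbol.

#### 1) Converse

Alice may pad very heavily on rare occasions, so we work with a clipped version of $Y_n$. Given a center $y_0$ and a width $w>0$, define $\varphi$ by $\varphi(y_0)=0$ and
$$\varphi'(y)=\min\{1,(2-|y-y_0|/w)^+\}.$$
The range of $\varphi$ has length $3w$, the derivative is $1/w$-Lipschitz, and $\varphi'(y)=1$ for $|y-y_0|\le w$. Put
$$d_t=\varphi(Y_t)-\varphi(Y_{t-1}),\qquad \eta=m^2/(2w).$$

Let $\mathcal F_t=\sigma(\omega,X^t)$. Let $\ell_t$ be the $\mathcal F_{t-1}$-measurable length function used at stage $t$, and let $\bar\ell_t=\min\{\ell_t,m\}$. Removing the nonbranching nodes of a code tree gives lengths at most $\min\{\ell_t,m-1\}$. Hence $\bar\ell_t$ also satisfies Kraft's inequality.

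**Lemma 1.** *For every code and every $t$,*
$$d_t\ge\varphi'(Y_{t-1})\big(\bar\ell_t(X_t)-L\big)-\eta, \tag{1}$$
$$Ed_t\le r_t-r_{t-1}+\eta. \tag{2}$$

*Proof.* Since $|\bar\ell_t-L|\le m$, a step of $\bar\ell_t(X_t)-L$ from $Y_{t-1}$ changes $\varphi$ by $\varphi'(Y_{t-1})(\bar\ell_t(X_t)-L)$, up to an error of at most $\eta$. The rest of the step increases $\varphi$ by an amount between $0$ and $\ell_t(X_t)-\bar\ell_t(X_t)$. This gives (1). It also gives (2), because $\varphi'\le1$ and $E[\bar\ell_t(X_t)-L\mid\mathcal F_{t-1}]\ge0$. ∎

The next lemma shows that the last $\tau$ symbols leak unless a redundancy of order $\sqrt\tau$ was spent on them.

**Lemma 2.** *For every $\theta\in(0,1)$ there is $c=c(P,\theta)>0$ with the following property. If $1\le\tau\le n$ and a code satisfies $r_n-r_{n-\tau}\le\theta\Delta\sqrt\tau$, then*
$$I(X_{n-\tau+1}^n;Y_n)\ge\frac{c\,\tau}{n+r_n^2}.$$

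*Proof.* Let $\epsilon=\tau^{-1/2}$ and $P'=(1-\epsilon)P+\epsilon U$. By concavity, $L(P')\ge L+\epsilon\Delta$. Let $E'$ and $\Pr'$ refer to running the same code with $X_{n-\tau+1}^n$ drawn i.i.d. from $P'$. With $\chi=\chi^2(U\|P)$, the likelihood ratio $\Lambda$ satisfies
$$E\Lambda^2=(1+\epsilon^2\chi)^\tau\le e^{\chi}.$$

Under the true law, $Y_t$ is the sum of a martingale and a nonnegative variable of mean $r_t$. The martingale has increments $\bar\ell_i(X_i)-E[\bar\ell_i(X_i)\mid\mathcal F_{i-1}]$, which are bounded by $m$. Hence $E|Y_t|\le m\sqrt n+r_n$ for $t\le n$.

Take $y_0=0$ and $w=C(m\sqrt n+r_n)$. The Cauchy–Schwarz and Markov inequalities give $\Pr'(|Y_t|>w)\le\sqrt{e^\chi/C}$ for $t\le n$. Also, $\eta\le m\epsilon/(2C)$. Put $\gamma=(1-\theta)/4$, and choose $C=C(P,\theta)$ so that these two bounds are at most $\gamma$ and $\gamma\epsilon\Delta$, respectively.

The variable $Y_{n-\tau}$ has the same law in both experiments. We sum over the last $\tau$ stages, using (1) under $E'$ and (2) under $E$:
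$$
\begin{aligned}
E'\varphi(Y_n)-E\varphi(Y_n)&\ge\tau\big[(1-\gamma)\epsilon\Delta-2\eta\big]-(r_n-r_{n-\tau})\\
&\ge(1-3\gamma-\theta)\Delta\sqrt\tau=\gamma\Delta\sqrt\tau .
\end{aligned}
$$
The left side equals $E[\Lambda M]$, where $M=E[\varphi(Y_n)\mid X_{n-\tau+1}^n]-E\varphi(Y_n)$. By the Cauchy–Schwarz and Pinsker inequalities,
$$\gamma^2\Delta^2\tau\le e^\chi EM^2\le\tfrac92\,e^\chi w^2\,I(X_{n-\tau+1}^n;Y_n).$$
Finally, $w^2\le2C^2m^2(n+r_n^2)$. ∎

Now suppose that $N$ and $r$ satisfy
$$\max\{r_N,(1+\Delta)\sqrt N\}\le r\le\Delta N/8, \tag{3}$$
and let $\tau=\lfloor(\Delta N/8r)^2\rfloor$, so that $1\le\tau\le N/2$. The sum of $r_n-r_{n-\tau}$ over $N/2<n\le N$ is at most $\tau r$. For at least half of these $n$, therefore,
$$r_n-r_{n-\tau}\le4\tau r/N\le\tfrac12\Delta\sqrt\tau .$$
Since $n+r_n^2\le2r^2$, Lemma 2 gives a constant $c_1=c_1(P)>0$ with
$$I_n\ge c_1N^2/r^4\quad\text{for at least $N/4$ values of $n\in(N/2,N]$.} \tag{4}$$

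If $r_N\le A\sqrt N$ for infinitely many $N$, where we may take $A\ge1+\Delta$, then (4) gives $\limsup I_n\ge c_1/A^4$. This proves (c).

For (b), let $\beta=\lim b(n)/n$. If $\beta=0$, then (3) holds with $r=b(N)$ for all large $N$. The claim follows from (4), because $b(n)\ge b(N)/2$ for $n\in(N/2,N]$.

If $\beta>0$, choose $\theta<1$ with $\beta<\theta\Delta$. The stages with $r_n-r_{n-1}\le\theta\Delta$ have lower density at least $1-\beta/(\theta\Delta)$. At all large such stages, Lemma 2 with $\tau=1$ gives
$$I_n\ge I(X_n;B_n)\ge\frac{c}{n+b(n)^2}. \tag{5}$$
In this case both the right side and $n^2/b(n)^4$ are of order $n^{-2}$. This proves (b).

#### 2) Direct

We describe a family of codes that serves all three theorems. A code in the family is specified by a nonincreasing sequence $\delta_t>0$ and a collection of *dithers*. These are independent nonnegative integer variables, each attached to a predetermined stage. Alice and Bob generate each dither from fresh key bits. By the Knuth–Yao theorem [11], the expected number of bits needed is at most the entropy of the dither in bits, plus two.

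Fix a Huffman code for $P$ with lengths $\ell$, and put $\xi=\ell-L$. Define $Q_0=0$ and
$$Q_t=\big(Q_{t-1}+\xi(X_t)-\delta_t\big)^+,\qquad A_t=Q_t-\sum_{i\le t}\big(\xi(X_i)-\delta_i\big).$$
Then $A_0=0$ and $A_t$ is nondecreasing. At stage $t$, Alice sends the Huffman codeword of $X_t$, XORed with fresh key bits. She appends private random bits, whose number is $\lfloor A_t\rfloor-\lfloor A_{t-1}\rfloor$ plus the dithers attached to stage $t$. Bob decodes $X_t$, computes this number, and skips the padding.

The resulting length is
$$l(B_n)=\Big\lfloor nL+\sum_{t\le n}\delta_t\Big\rfloor+T_n+(\text{sum of the dithers up to stage }n), \tag{6}$$
where $T_n$ is an integer function of $X^n$ with $|T_n-Q_n|<1$. Given $X^n$ and the dithers, $B_n$ is uniform among the strings of its length. Hence, for any dither $D$ attached to a stage up to $n$,
$$I_n=I(X^n;l(B_n))\le I(T_n;T_n+D). \tag{7}$$

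Unrolling the recursion gives $Q_n\le\max_{0\le k\le n}\sum_{k<i\le n}(\xi(X_i)-\delta_n)$. By Hoeffding's lemma, $Ee^{u(\xi(X_1)-\delta_n)}\le1$ for $u=8\delta_n/m^2$. The maximal inequality for nonnegative supermartingales then yields
$$\Pr(Q_n>y)\le e^{-8\delta_ny/m^2}. \tag{8}$$
In particular, $\|T_n\|_6\le C(P)/\delta_n$ whenever $\delta_n\le\Delta$.

For even $W\ge2$, let $D_W$ have the distribution $\pi(y)\propto\min\{y,W-y\}^2$ on $\{0,\ldots,W\}$. Its mean is $W/2$. Let $\lambda(u)=u^{-2}$ for $u\ge1$, and $\lambda(u)=1+\ln(1/u)$ for $0<u<1$.

**Lemma 3.** *If $T$ is an integer variable independent of $D_W$, and $\|T\|_6\le a$ with $a>0$, then $I(T;T+D_W)\le C\lambda(W/a)$ for an absolute constant $C$.*

*Proof.* By Cauchy–Schwarz, $\sum_y\min\{y,W-y\}^2\ge W^3/16$. Hence $\pi\le4/W$, and $\sqrt\pi$ is $4W^{-3/2}$-Lipschitz on $\mathbb Z$.

Suppose first that $a>W$. Every integer variable $V$ satisfies $H(V)\le\ln(1+E|V|)+2$. The mutual information is therefore at most $\ln(2a)+2-\ln(W/4)$, as required.

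Now let $a\le W$. Put $\epsilon=a^2/W^2$ and $\pi_t=\pi(\cdot-t)$. Let $\rho=\pi+\epsilon\nu$, where $\nu(y)=W/(W+|y|)^2$, so that $\sum_y\nu(y)\le3$. We bound the mutual information by the average divergence from the normalized $\rho$, and use $\ln x\le x-1$:
$$
\begin{aligned}
I(T;T+D_W)&\le E\sum_y\pi_T\ln\frac{\pi_T}{\rho}+\ln\sum_y\rho\\
&\le E\sum_y\frac{(\pi_T-\rho)^2}{\rho}\le2E\sum_y\frac{(\pi_T-\pi)^2}{\rho}+6\epsilon .
\end{aligned}
$$
With $z=4W^{-3/2}|t|$, the Lipschitz bound gives $(\pi_t-\pi)^2\le8z^2\pi+2z^4$. The left side is nonzero at no more than $2W$ points, all with $|y|\le W+|t|$. Thus
$$\sum_y\frac{(\pi_t-\pi)^2}{\rho}\le\frac{256\,t^2}{W^2}+\frac{1024\,t^4(2W+|t|)^2}{\epsilon W^6}.$$
Since $ET^2\le a^2$ and $E[T^4(2W+|T|)^2]\le10W^2a^4$, the expectation is $O(\epsilon)$. ∎

To prove (a), take $\delta_t=b(t)/(8t)$. For each $j\ge1$, attach a copy of $D_{2^j}$ to the first stage $t$ with $b(t)\ge2^{j+1}$.

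Since $b(t)\le b(n)\sqrt{t/n}$ for $t\le n$, we have $\sum_{t\le n}\delta_t\le b(n)/4$. The dithers up to stage $n$ have total mean at most $b(n)/2$. By (8), $\|T_n\|_6=O(n/b(n))=o(b(n))$. Hence (6) gives $r_n\le b(n)$ for large $n$. The dithers consume $O(\log^2n)$ key bits on average, so $R_K=L$.

For large $n$, some dither used by stage $n$ has $W>b(n)/4$. By (7) and Lemma 3,
$$I_n=O\big(\|T_n\|_6^2/W^2\big)=O\big(n^2/b(n)^4\big).$$
This completes the proof of Theorem 1. ∎

*Discussion:* For sublinear budgets, the padding must react to the source. Suppose a fixed Huffman code is padded independently of the source. Moving all the padding up to stage $n$ into stage 1 leaves the law of $(X^n,Y_n)$ unchanged. Lemma 2 with $\tau=n-1$ then gives $I_n\ge c(n-1)/(n+r_n^2)$.

It is remarked in [1] that the probability that the stream reveals information on a given symbol decays exponentially. By (5), this has no counterpart in mutual information that is uniform over the symbols. At any rate $R<L_0$, even the leakage on the latest symbol is not $o(n^{-2})$.

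### B. Leakage versus Length Variance

The codes above gain secrecy by making the size of the stream unpredictable. We now find the exact price of this at rates close to $L$.

In this subsection we assume that the optimal length function $\ell$ for $P$ is unique, which excludes only a subset of finitely many hyperplanes. Let $\sigma^2=\operatorname{Var}\ell(X_1)$. It is positive, because a constant $\ell$ would give $L\ge L_0$. Define
$$\kappa(\delta)=\inf\ \limsup_{n\to\infty}\ I_n\operatorname{Var}l(B_n),$$
where the infimum is over all codes with $R\le L+\delta$ and $I_n\to0$.

**Theorem 2.** *If the Huffman lengths of $P$ are unique, then*
$$\lim_{\delta\to0}\delta^2\kappa(\delta)=\frac{\sigma^4}{8}.$$
*The limit is the same if only codes with $R_K=L$ are allowed.*

Both parts use $Q=\sup_{k\ge0}\sum_{i=1}^k(\xi(X_i)-\delta)$, where again $\xi=\ell-L$. Kingman's heavy-traffic theorem [12] states that $2\delta Q/\sigma^2$ converges in law, as $\delta\to0$, to an exponential variable of mean one. The bound (8) holds for $Q$ as well, so all moments converge. In particular,
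$$EQ\sim\frac{\sigma^2}{2\delta},\qquad EQ^2\sim\frac{\sigma^4}{2\delta^2},\qquad \operatorname{Var}Q\sim\frac{\sigma^4}{4\delta^2}. \tag{9}$$

#### 1) Converse

We show that the length produced by any code is correlated with the queue of Section II-A, whether or not the code uses that queue.

Fix $\delta<\min\{1,\Delta/2\}$ and $0<\kappa<\infty$. Consider a code with $R\le L+\delta$, $I_n\to0$, and $I_n\operatorname{Var}Y_n\le\kappa$ for all large $n$. Fix an integer $\tau$ with $\delta+1/\tau\le\Delta/2$. The rate constraint gives infinitely many $k$ with
$$r_{k+\tau}-r_k\le\tau\delta+1. \tag{10}$$
Until further notice, asymptotic notation refers to $k\to\infty$ along these values, and $n$ ranges over $[k,k+\tau]$.

Let $n^*$ maximize $I_n$ in this range. Some stage in the range adds at most $\Delta/2$ to the redundancy, so $I_{n^*}>0$ by Lemma 2. Put $s^2=\kappa/I_{n^*}$. Then
$$s\to\infty,\qquad I_n\le\kappa/s^2,\qquad \operatorname{Var}Y_{n^*}\le s^2 .$$

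Take $\varphi$ with $y_0=EY_{n^*}$ and $w=s^{3/2}$, so that $\eta\to0$. By (10), $E|Y_n-Y_{n^*}|=O(1)$. It follows that $E|Y_n-y_0|\le s+O(1)$ and $E(\varphi(Y_n)-\varphi(Y_{n^*}))^2=O(w)$. Since $\varphi$ is 1-Lipschitz, we obtain
$$\Pr(\varphi'(Y_n)\ne1)\to0,\qquad\operatorname{Var}\varphi(Y_n)\le(1+o(1))s^2. \tag{11}$$

Extend the source independently to the times $t\le0$, and include these symbols in $\mathcal F_0$. Let
$$\tilde Q_t=\sup_{j\le t}\sum_{j<i\le t}(\xi(X_i)-\delta).$$
Each $\tilde Q_t$ has the law of $Q$, and $\tilde Q_t=(\tilde Q_{t-1}+\xi(X_t)-\delta)^+$. The added symbols are independent of $(X^n,Y_n)$, so $I(\tilde Q_n;Y_n)\le I_n$.

We claim that every fixed function $v$ with $|v(q)|=O(1+q^2)$ satisfies
$$\big|\operatorname{Cov}\big(\varphi(Y_n),v(\tilde Q_n)\big)\big|\le\sqrt{2\kappa}\,\|v(Q)\|_2+o(1). \tag{12}$$
We may assume $\|v(Q)\|_2>0$. Let
$$F=\big(\varphi(Y_n)-E\varphi(Y_n)\big)\,v(\tilde Q_n)\,\mathbf 1\{\tilde Q_n\le s^{1/8}\}.$$
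Because $Q$ has an exponential tail, the covariance equals $EF+o(1)$. We also have $|F|=O(s^{7/4})=o(s^2)$. Let $E_\otimes$ denote expectation under the product of the laws of $Y_n$ and $\tilde Q_n$. Then $E_\otimes F=0$, and $E_\otimes F^2\le(1+o(1))s^2\|v(Q)\|_2^2$ by (11). For fixed real $u$, the Donsker–Varadhan inequality gives
$$uEF\le s^2I_n+s^2\ln E_\otimes e^{uF/s^2}\le\kappa+\tfrac12u^2\|v(Q)\|_2^2+o(1).$$
Taking $u=\pm\sqrt{2\kappa}/\|v(Q)\|_2$ proves (12).

Next, let
$$g(q)=q^2-E[\tilde Q_t^2\mid\tilde Q_{t-1}=q]=2\delta q-\sigma^2-\delta^2+e(q),$$
where $e(q)=E[\min\{q+\xi(X_1)-\delta,0\}^2]$. By stationarity, $Eg(Q)=0$. For $\Phi_t=\operatorname{Cov}(\varphi(Y_t),\tilde Q_t^2)$, conditioning on $\mathcal F_{t-1}$ gives the identity
$$\Phi_t-\Phi_{t-1}=E[d_t\tilde Q_t^2]-EQ^2\cdot Ed_t-\operatorname{Cov}\big(\varphi(Y_{t-1}),g(\tilde Q_{t-1})\big). \tag{13}$$

To bound the first term on the right, define
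$$\Gamma(q)=\min_{\ell'}\sum_xP(x)\big[(q+\xi(x)-\delta)^+\big]^2\big(\ell'(x)-L\big),$$
where $\ell'$ ranges over the finitely many Kraft length functions bounded by $m$. As $q\to\infty$, the weights in this sum, once normalized, tend to $P$ uniformly in $\delta\le1$. By uniqueness, the minimizer is $\ell$ for all $q\ge q_0(P)$. For such $q$,
$$\Gamma(q)=E\big[(q-\delta+\xi(X_1))^2\xi(X_1)\big]=2(q-\delta)\sigma^2+E\xi(X_1)^3 .$$
Hence $\Gamma(q)\ge2\sigma^2q-C_0$ for all $q\ge0$, with $C_0$ depending only on $P$. By (1) and (11), for $k<t\le k+\tau$,
$$E[d_t\tilde Q_t^2]\ge E\big[\varphi'(Y_{t-1})\Gamma(\tilde Q_{t-1})\big]-\eta EQ^2\ge2\sigma^2EQ-C_0-o(1).$$

Sum (13) over $k<t\le k+\tau$. Bound $\sum_t Ed_t$ by (2) and (10), and bound all the covariances by (12). Dividing by $\tau$ and letting $k\to\infty$, we get
$$2\sigma^2EQ-C_0-\Big(\delta+\frac1\tau\Big)EQ^2\le\sqrt{2\kappa}\Big(\|g(Q)\|_2+\frac2\tau\|Q^2\|_2\Big).$$
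Let $\tau\to\infty$ and take the infimum over codes:
$$\sqrt{2\kappa(\delta)}\,\|g(Q)\|_2\ge2\sigma^2EQ-\delta EQ^2-C_0. \tag{14}$$

Finally, let $\delta\to0$. By (9), the right side of (14) is asymptotic to $\sigma^4/(2\delta)$, and $\|2\delta Q-\sigma^2\|_2\to\sigma^2$. The function $e$ is uniformly bounded and vanishes for $q\ge m+1$, while $\Pr(Q\le m+1)\to0$. Hence $\|g(Q)\|_2\to\sigma^2$, and $\kappa(\delta)\ge(1-o(1))\sigma^4/(8\delta^2)$.

#### 2) Direct

Use the code of Section II-A with $\delta_t=\delta$. For $j\ge2$, let $s_j=j!$ and attach to stage $s_j^3$ the dither
$$D^{(j)}=\max\{0,\lfloor s_j^2+s_jG_j\rfloor\},$$
where the $G_j$ are independent standard Gaussians. The standard deviation of $D^{(j)}$ is at most $s_j+1$.

Let $s_j^3\le n<s_{j+1}^3$. The dithers used so far have total mean $O(s_j^2)=o(n)$ and total entropy $O(j\ln s_j)=o(n)$. Thus $R=L+\delta$ and $R_K=L$. By (6) and (8), $\operatorname{Var}l(B_n)\le(1+o(1))s_j^2$.

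The maximum changes the value of $\lfloor s_j^2+s_jG_j\rfloor$ on an event of probability $\epsilon_j\le e^{-s_j^2/2}$, which is independent of $T_n$. Conditioning on the indicator of this event in (7) gives
$$I_n\le I\big(T_n;\lfloor T_n+s_j^2+s_jG_j\rfloor\big)+h(\epsilon_j)+\epsilon_jH(T_n)\le\frac{\operatorname{Var}T_n}{2s_j^2}+o(s_j^{-2}).$$
Here $h$ is the binary entropy. The last step uses the capacity of the Gaussian channel and the boundedness of $H(T_n)$.

Now $Q_n\to Q$ in law, and by (8) the variances converge. Therefore $I_n\to0$ and
$$\limsup_n I_n\operatorname{Var}l(B_n)\le\tfrac12\big(\sqrt{\operatorname{Var}Q}+1\big)^2 .$$
By (9), the right side is asymptotic to $\sigma^4/(8\delta^2)$. This proves Theorem 2. ∎

## III. Real-Time Secrecy with Partial Parsing Information

We now place Eve between the two models of [1]. Let $S$ contain each positive integer independently with probability $p$. The set is independent of the source and of $\omega$, and is unknown to Alice. Eve's view after $n$ stages is
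$$V_n=\big(B_n,\ \{(t,l(B_t)):t\in S,\ t\le n\}\big).$$
Thus $p=1$ is the parsed model and $p=0$ is the unparsed one. Let $J(p,\delta)$ be the infimum of $\limsup_n\frac1nI(X^n;V_n)$ over all codes with $R\le L+\delta$.

**Theorem 3.** *There are constants $c,C>0$, depending only on $P$, such that for $0<\delta\le\frac12\min\{1,\Delta\}$ and $0<p\le\delta^2$,*
$$c\,\frac{p^2}{\delta^2}\le J(p,\delta)\le C\,\frac{p^2}{\delta^2}.$$
*The upper bound is attained by a code that does not depend on $p$ and has $R_K\le L+\delta$.*

The dependence on $p$ is quadratic because the unavoidable leakage comes from pairs of revealed boundaries that are within about $\delta^{-2}$ stages of each other. Call $(k,k+\tau]$ a *gap* if $k$ and $k+\tau$ are consecutive elements of $S$. For $k\ge1$, this has probability $p^2(1-p)^{\tau-1}$.

#### 1) Converse

Given $S$, the source blocks in different gaps are independent. Hence
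$$I(X^n;V_n)\ge\sum_{\tau\ge1}\ \sum_{k=1}^{n-\tau}p^2(1-p)^{\tau-1}\,I\big(X_{k+1}^{k+\tau};Y_{k+\tau}-Y_k\big). \tag{15}$$
The stages after $k$ form a code of their own, with $X^k$ absorbed into $\omega$. Apply Lemma 2 to this code with $n=\tau$ and $\theta=\frac34$. The mutual information in the $(k,\tau)$ term of (15) is then at least some $c_2(P)>0$ whenever
$$r_{k+\tau}-r_k\le\tfrac34\Delta\sqrt\tau. \tag{16}$$

Let $\tau_0=\lfloor(\Delta/2\delta)^2\rfloor\ge1$. For $\tau\le\tau_0$, the average of $r_{k+\tau}-r_k$ over $k\le n-\tau$ is at most
$$\tau\delta+o(1)\le\tfrac12\Delta\sqrt\tau+o(1).$$
Thus (16) holds for at least a fraction $\frac13-o(1)$ of the values of $k$. Since $p\le\frac14$ and $p\tau_0\le\Delta^2/4$, we obtain
$$J(p,\delta)\ge\tfrac13c_2\,p^2\tau_0(1-p)^{\tau_0}\ge\tfrac13c_2\,e^{-\Delta^2/2}\,\frac{\Delta^2p^2}{8\delta^2}.$$

#### 2) Direct

Use the code of Section II-A with $\delta_t=\delta/2$ and with dithers at all scales. Put $u_j=2^j\delta$ and
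$$n_j=\big\lceil14\,\delta^{-2}\max\{u_j^{1/2},u_j^{3/2}\}\big\rceil .$$
For each $j\ge1$, attach an independent copy of $D_{2^j}$ to every multiple of $n_j$. We have
$$\sum_{j\ge1}\frac{2^j}{n_j}\le\frac\delta{14}\sum_{j\ge1}\min\{u_j^{1/2},u_j^{-1/2}\}\le\frac\delta2 .$$
A copy of $D_{2^j}$ costs on average $2^{j-1}$ transmitted bits and at most $j+2\le2^{j+1}$ key bits. Hence $R\le L+\delta$ and $R_K\le L+\delta$.

Condition on $S$, which cuts $(0,n]$ into intervals. The view carries information on the source only through the numbers of bits sent in these intervals. These numbers are independent given $X^n$. The leakage is therefore at most the sum of their separate mutual informations with $X^n$.

By (6), the number of bits sent in $(k,k+\tau]$ is a constant, plus $T_{k+\tau}-T_k$, plus the dithers in the interval. By (8), $\|T_{k+\tau}-T_k\|_6=O(1/\delta)$. Here and below, the implied constants depend only on $P$.

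If $n_j\le\tau<n_{j+1}$ with $j\ge1$, the interval contains a copy of $D_{2^j}$. Lemma 3 then bounds its contribution by $O(\lambda(u_j))$, since $\lambda(u/A)\le A^2\lambda(u)$ for $A\ge1$. If $\tau<n_1$, its contribution is at most $H(T_{k+\tau}-T_k)=O(\lambda(u_0))$.

The first and last intervals contribute an amount that is bounded in $n$. All the others are gaps, and the expected number of gaps of any given length is at most $np^2$. Therefore
$$
\begin{aligned}
\limsup_n\frac1nI(X^n;V_n)&=O\Big(p^2\sum_{j\ge0}n_{j+1}\lambda(u_j)\Big)\\
&=O\bigg(\frac{p^2}{\delta^2}\Big[\sum_{u_j<1}u_j^{1/2}\Big(1+\ln\frac1{u_j}\Big)+\sum_{u_j\ge1}u_j^{-1/2}\Big]\bigg).
\end{aligned}
$$
Both sums are bounded by absolute constants, because $u_{j+1}=2u_j$. This proves Theorem 3. ∎
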